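\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Tmix}{T_{\mathrm{mix}}(P_{\mathrm{GD}})}
\newcommand{\Trel}{T_{\mathrm{rel}}}

\title{Nearly Optimal Mixing of the Critical Hardcore Model\\ at Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

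\begin{document}
\maketitle

\begin{abstract}
The hardcore model is the distribution on the independent sets of a graph in which each occupied vertex has weight $\lambda$. On graphs of maximum degree $\Delta$, sampling from it is tractable up to a threshold $\lambda_c(\Delta)$ and hard beyond it. We determine the worst-case mixing time of the Glauber dynamics at $\lambda=\lambda_c(\Delta)$ as a function of both $\Delta$ and the number of vertices $n$. It is $\tilde\Theta(n\sqrt{n/\Delta})$ for all $3\le\Delta\le n$, where only absolute powers of $\log n$ are hidden. This improves the upper bounds $\tilde O(n^{4+4/(\Delta-2)})$ of Chen and Jiang and $\tilde O(n(n/\Delta)^{1+1/(\Delta-2)})$ of Ju, Liu and Yin. The gain comes from sharp influence bounds for the typical measures produced by a localization scheme, in place of bounds for the worst ones.
\end{abstract}

\section{Introduction}

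The \emph{hardcore model} describes a gas whose particles sit on the vertices of a graph $G=(V,E)$ and exclude one another along edges. At \emph{fugacity} $\lambda>0$, its Gibbs distribution is
\[
\mu_{G,\lambda}(\sigma)=\frac{\lambda^{|\sigma|}}{Z_{G,\lambda}},\qquad Z_{G,\lambda}=\sum_\sigma\lambda^{|\sigma|},
\]
where $\sigma$ ranges over the independent sets of $G$.

On the infinite $\Delta$-regular tree, the Gibbs measure is unique exactly when $\lambda\le\lambda_c(\Delta):=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}$. The same value governs computation on graphs of maximum degree $\Delta$. Approximate counting and sampling take polynomial time below it \cite{Wei06}. Above it they do not, unless $\mathsf{RP}=\mathsf{NP}$ \cite{Sly10,SS14,GSV16}.

The standard sampler is the \emph{Glauber dynamics} $P_{\mathrm{GD}}$. Each step chooses a uniformly random vertex and resamples its state given all the others. The mixing time $\Tmix$ is the number of steps needed, from the worst initial state, to come within total variation distance $1/4$ of $\mu_{G,\lambda}$. Work that began with spectral independence \cite{ALO20} shows that $\Tmix=O(n\log n)$ at any fixed relative distance below $\lambda_c(\Delta)$, uniformly in $\Delta$ \cite{CLV21,CFYZ22,CE22}.

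At the threshold, Chen, Chen, Yin and Zhang \cite{CCYZ25} proved the first polynomial bound. Chen and Jiang \cite{CJ26} improved it to $O(n^{4+4/(\Delta-2)}\log\Delta)$ by finding the optimal subcritical $\ell_\infty$-spectral independence constant. The best bound we know of is $\tilde O(n(n/\Delta)^{1+1/(\Delta-2)})$. It is due to Ju, Liu and Yin \cite{JLY26} and uses a criterion of Miao and Yin \cite{MY26}. Ju, Liu and Yin also prove a lower bound $\Omega_\Delta(n^{3/2})$ for each fixed $\Delta$.

We close the gap up to logarithmic factors, with $\Delta$ allowed to depend on $n$ in any way.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $3\le\Delta\le n$ and $\lambda=\lambda_c(\Delta)$. On every $n$-vertex graph of maximum degree at most $\Delta$,
\[
\Tmix\le C\,n\sqrt{n/\Delta}\,(\log n)^C .
\]
On some such graph, $\Tmix\ge c\,n\sqrt{n/\Delta}\,(\log n)^{-2}$.
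\end{theorem}

A typical configuration has order $n/\Delta$ particles. The theorem says that the critical slowdown is the square root of this number. For example, if $\Delta=n^{a}$, then the worst-case mixing time is $n^{(3-a)/2+o(1)}$, while the previous upper bound was $n^{2-a+o(1)}$.

The influence bound of \cite{CJ26} is attained by the regular tree, so it cannot be improved for all pinnings. We show that a localization scheme almost never produces such an extremal measure. For large degrees, the particles that the scheme reveals cut the self-avoiding walk tree often enough to halve the influences. For small degrees, Gaussian observations along the edges give the required reduction.

\begin{remark}
Several ingredients come from earlier work. We use the localization framework of \cite{CE22}, with the field dynamics of \cite{CFYZ21} and the stochastic localization of \cite{Eld13}. It was applied to the critical hardcore model in \cite{CCYZ25}. Entropic independence, and entropy inequalities restricted to a class of distributions, are taken from \cite{AJKPV21}. Lemma~\ref{lem:step}(a) refines the two-level estimate of \cite{CJ26}. Lemma~\ref{lem:count} follows the connective constant method of \cite{SSSY17}. Lemma~\ref{lem:holder} is the marginal response bound of \cite[Lemma 2.2]{JLY26}, which we reprove for non-uniform fugacities. Self-intersections of non-backtracking walks were used for the critical Ising model in \cite{BGJ26}. Inequality~\eqref{eq:occupancy} is the local occupancy argument of \cite{DJPR18}, and the way we use it resembles local uniformity \cite{Hay13}. The main new steps are Lemmas~\ref{lem:spread}--\ref{lem:gauss}.
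\end{remark}

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line. By adjusting the constants in Theorem~\ref{thm:main}, we may assume that $n$ is large. We write
\[
d=\Delta-1,\quad \lambda=\lambda_c(\Delta),\quad \mu=\mu_{G,\lambda},\quad \alpha=\frac{d-1}{2d},\quad N=\frac n\Delta,\quad \ell=\log n,\quad \eps=\frac1\ell .
\]
Note that $\e\le d\lambda\le8$ and $1/4\le\alpha<1/2$. For a sufficiently large absolute constant $C_1$, put
\[
k_0=\lceil2\ell\rceil,\qquad L=\lceil\ell^{30}\rceil,\qquad t_1=L^{-C_1},\qquad t_0=t_1/\sqrt N\ge1/n .
\]
The closed neighborhoods of a vertex $v$ and a set $S$ are $v^+$ and $S^+$. We identify sets with their indicator vectors.

\subsection{Entropic independence}

A \emph{model with fields $h$} is a hardcore distribution $\pi$ on an induced subgraph of $G$ with fugacities $\lambda\e^{h_v}$. We compare it with another distribution $\nu$ on the same independent sets. The vectors of occupation probabilities of $\pi$ and $\nu$ are denoted by $p$ and $q$. Let $\phi(a,b)=a\log(a/b)-a+b$.

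\begin{definition}[Entropic independence, cf.\ \cite{AJKPV21,CE22}]
A model $\pi$ is \emph{$\chi$-entropically independent} if $\sum_v\phi(q_v,p_v)\le\chi\,\KL\nu\pi$ for every $\nu$.
\end{definition}

We measure the local discrepancy between $\nu$ and $\pi$ by
\[
\DD_\pi(\nu)=\sum_\sigma\sum_{v\in\sigma}\phi\bigl(\nu(\sigma),\,\lambda\e^{h_v}\nu(\sigma\setminus\{v\})\bigr)\in[0,\infty].
\]

\subsection{Mixing via localization}

Draw $X\sim\nu$ and observe it through a noisy channel during the time interval $[0,t]$. Let $\nu_t$ and $\pi_t$ be the posteriors computed from the priors $\nu$ and $\pi$. Let $q,p$ be their marginals, and put $\KK(t)=\E\,\KL{\nu_t}{\pi_t}$. We use two channels.

\begin{fact}[Field localization, \cite{CFYZ21,CE22}]\label{fact:field}
Reveal each element of $X$ at an independent exponential time of mean one. Let $S_t$ be the set revealed by time $t$, and view the posteriors as laws of $X\setminus S_t$. Then $\pi_t$ is obtained from $\pi$ by deleting $S_t^+$ and lowering all fields by $t$. Moreover,
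\[
-\KK'(t)=\E\sum_v\phi(q_v,p_v),\qquad \E\,\DD_{\pi_t}(\nu_t)=\e^{-t}\DD_\pi(\nu),
\]
and $\lim_{t\to\infty}\e^t\KK(t)=\DD_\pi(\nu)$ whenever the right side is finite.
\end{fact}

\begin{fact}[Stochastic localization along edges, \cite{Eld13,CE22}]\label{fact:gauss}
Let $G$ be an induced subgraph of a $\Delta$-regular graph $\hat G$ with Laplacian $J$. For each edge $uv$ of $\hat G$, observe $t(X_u-X_v)+B^{uv}_t$. Here $B^{uv}=-B^{vu}$ are standard Brownian motions, independent for different edges. Put $\xi_v=\sum_{u\sim v}B_t^{vu}$. Then $\pi_t$ is obtained from $\pi$ by adding $\xi+tJX-t\Delta/2$ to the fields. Moreover,
\[
-\KK'(t)=\tfrac12\E\,(q-p)^{\mathsf T}J(q-p)\le\Delta\,\E\norm{q-p}_2^2,\qquad \E\,\DD_{\pi_t}(\nu_t)=\DD_\pi(\nu).
\]
\end{fact}

The posteriors follow from Bayes' rule, using $\sigma^{\mathsf T}J\sigma=\Delta|\sigma|$ for independent sets. By the chain rule, $\KK(0)-\KK(t)$ is the relative entropy between the two laws of the observed path. The path has jump rates $q_v$ or $p_v$ in the first case, and drifts $q_u-q_v$ or $p_u-p_v$ in the second. This gives the derivatives. The identities for $\DD$ follow from the homogeneity of $\phi$. For the limit, note that given $S_t=S$, the posteriors give the singleton $\{v\}$ masses $\e^{-t}\nu(S\cup\{v\})/\nu(S)$ and $\e^{-t}\lambda\e^{h_v}$, up to terms of order $\e^{-2t}$.

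Call $\nu$ \emph{sparse} if $\Pr_{X\sim\nu}[U\subseteq X]\le2(2\lambda)^{|U|}$ for all $U\subseteq V$. The next proposition is proved in Appendix~\ref{app:mix}.

\begin{proposition}\label{prop:mix}
Let $1\le\Lambda\le n^2$, and suppose that
\begin{align}
\KL\nu\mu&\le\Lambda\DD_\mu(\nu)+C\sqrt N&&\text{for all }\nu,\label{eq:ent1}\\
\KL\nu\mu&\le\Lambda\DD_\mu(\nu)+1/100&&\text{for all sparse $\nu$ with }\nu\le\e^{2\ell\sqrt N}\mu .\label{eq:ent2}
\end{align}
Then $\Tmix=O(n\Lambda\ell^2)$.
\end{proposition}

\subsection{Reduction to trees}

We recall Weitz's tree $T(H,o)$ for a vertex $o$ of a graph $H$ \cite{Wei06}. List the neighbors of $o$ as $u_1,u_2,\dots$ and attach the trees $T(H-\{o,u_1,\dots,u_{i-1}\},u_i)$ below $o$. The order may be chosen separately at each node. Nodes correspond to certain self-avoiding paths from $o$, and each node inherits the field of its last vertex. The recursion
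\begin{equation}\label{eq:rec}
R_v:=\frac{p_v}{1-p_v}=\lambda\e^{h_v}\prod_{u\text{ child of }v}(1-p_u)
\end{equation}
returns the true marginal $p_o$ at the root.

Let $T$ be the subtree rooted at a node $r$, and let $T_k$ be its $k$th level. The absolute influence of $r$ on $v\in T$ is the product $w_v$ of the $p_u$ along the path from $r$ to $v$, with $r$ excluded \cite{CLV20}. Put $\Phi_r=\sum_{v\in T}w_v$, so that $\Phi_r=1+\sum_up_u\Phi_u$, summed over the children of $r$. Differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:grad}
\norm{\nabla_h\log p_o}_1\le\Phi_o,\qquad \norm{\nabla_hp_o}_1\le p_o(1-p_o)\Phi_o .
\end{equation}

A \emph{branch} is the subtree rooted at a node $r\ne o$. Each node of a branch has $d$ \emph{slots} for children, and we set $p=0$ at an empty slot. For a function $f$ on nodes and slots, $Qf(v)$ is its average over the slots of $v$. We write
\[
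x=dp-1,\qquad y=1+Qx,\qquad s=Q(x^2).
\]
Thus $y_v$ is the sum of $p_u$ over the children of $v$, and $(y-1)^2\le s$. At the critical fixed point of the regular tree, $x=s=0$ and $y=1$.

\section{A Nearly Optimal Entropy Inequality}

We prove the following two results. Let $\Trel$ be the inverse spectral gap of $P_{\mathrm{GD}}$.

\begin{theorem}[Upper bound]\label{thm:upper}
On every $n$-vertex graph of maximum degree at most $\Delta$, inequalities \eqref{eq:ent1} and \eqref{eq:ent2} hold with $\Lambda=\ell^C\sqrt N$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Some $n$-vertex graph of maximum degree at most $\Delta$ has $\Trel\ge\max\{n,\,cn\sqrt N/\ell^2\}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:mix}. The lower bound follows from Theorem~\ref{thm:lower} and $\Tmix\ge(\Trel-1)\log2$ \cite[Theorem 12.5]{LP17}.
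\end{proof}

Here is the source of the factor $\sqrt N$. Localization up to time $t_0$ costs a constant factor in entropy, and localization after time $t_1$ costs a polylogarithmic factor. If $-\KK'\le\rho\KK/t$ in between, that interval costs $(t_1/t_0)^\rho=N^{\rho/2}$. The worst-case influence bound gives $\rho=2\Delta/(\Delta-2)$. We obtain $\rho=1+O(\eps)$, so we must keep track of leading constants.

\subsection{Influences on trees}

In this subsection $h\le1$, so that $-1\le x\le C$ and $p\le1-c$. Define
\[
\theta(x)=\log(1+x)-\log\Bigl(1-\frac x{d-1}\Bigr),\qquad
\Gamma(x)=-x+\alpha(1+x)\theta(x)-\alpha d\log\Bigl(1-\frac x{d-1}\Bigr),
\]
with $\Gamma$ extended continuously to $x=-1$. Since $\Gamma'(x)=-1+\alpha\theta(x)+\frac{d-1}{d-1-x}$, we have
\begin{equation}\label{eq:Gamma}
\Gamma(0)=\Gamma'(0)=0,\qquad \Gamma''(0)=\frac{d+1}{2(d-1)},\qquad \Gamma''\ge c .
\end{equation}
Also $\theta(x_v)=\log((d-1)R_v)$, so in a branch the recursion reads
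\begin{equation}\label{eq:theta}
\theta(x_v)=h_v+\sum_{u\text{ slot of }v}\log\Bigl(1-\frac{x_u}{d-1}\Bigr).
\end{equation}

\begin{lemma}\label{lem:step}
In a branch with root $r$:
\begin{enumerate}
\item[(a)] every node satisfies $1+x\le\exp(1-y+2\alpha h)$;
\item[(b)] $1-\alpha\theta(x_r)=\sum_vw_v\bigl(Q\Gamma(x)(v)-\alpha h_v\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:theta} is at most $h-\frac d{d-1}(y-1)$. The left side is at least $\log(1+x)+\frac x{d-1}\ge\frac d{d-1}\log(1+x)$. This proves (a). For (b), put $\psi=1-\alpha\theta(x)$. By \eqref{eq:theta}, $\psi_v-\sum_up_u\psi_u=Q\Gamma(x)(v)-\alpha h_v$, where $u$ ranges over the children of $v$. Multiply by $w_v$ and sum over $v$.
\end{proof}

Suppose that $h\le\eta$ with $\eta\in[0,1]$. Part (a) gives
\begin{equation}\label{eq:xy}
(1+x)y\le\e^{2\alpha h},\qquad (1+x)y\le1-cx^2+C\eta .
\end{equation}
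The first bound uses $y\e^{1-y}\le1$, and the second uses $(1+x)(1-\log(1+x))\le1-cx^2$. The second also holds at empty slots, where its left side is zero. Put $I_k=\sum_{v\in T_k}w_v$. Since $I_{k+2}=\sum_{v\in T_k}w_vQ((1+x)y)(v)$,
\begin{equation}\label{eq:twostep}
I_{k+2}\le(1+C\eta)I_k-c\sum_{v\in T_k}w_vs_v .
\end{equation}

\begin{lemma}\label{lem:lead}
Let $K\ge1$ be an integer and $h\le K^{-2}$. If every branch satisfies $\Phi_r\le M(1+C\sqrt{s_r})$, then every branch satisfies $\Phi_r\le M(1+C'/\sqrt K)+C'K$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
We have $I_0=1$ and $I_1=O(1)$. By \eqref{eq:twostep}, $I_{2j}\le1+O(1/K)$ and $I_{2j+1}=O(1)$ for $j\le K$. Summing \eqref{eq:twostep} over even levels gives some $j<K$ with $\sum_{T_{2j}}w_vs_v=O(1/K)$. Now write $\Phi_r=\sum_{k<2j}I_k+\sum_{T_{2j}}w_v\Phi_v$, and apply the hypothesis and Cauchy--Schwarz.
\end{proof}

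\begin{lemma}\label{lem:count}
Let $h\le-\delta<0$ and $\kappa,m\ge0$. Suppose every branch has $|T_k|\le d^k\e^{-\kappa(k-m)}$ for all $k$. Then every branch satisfies
\[
\Phi_r\le M+CM^{2/3},\qquad\text{where } M=\frac{\e^{\kappa m/2}}{1-\e^{-\alpha\delta-\kappa/2}} .
\]
\end{lemma}

\begin{proof}
Let $B_k(r)=\sum_{T_k}w_v\sqrt{y_v}$. By Cauchy--Schwarz, $B_k(r)^2\le y_r\sum_up_uB_{k-1}(u)^2$. Since $p_uy_u\le\e^{-2\alpha\delta}/d$, induction gives $B_k(r)^2\le y_r\e^{-2\alpha\delta k}|T_k|/d^k$. Hence $\sum_vw_v\sqrt{y_v}\le M\sqrt{y_r}$. Next, $\sum_vw_vy_v=\Phi_r-1$, so \eqref{eq:twostep} with $\eta=0$ gives
\[
2\Phi_r-1-2\sum_vw_v\sqrt{y_v}=\sum_vw_v(1-\sqrt{y_v})^2\le\sum_vw_vs_v\le C .
\]
Thus $\Phi_r\le(M+C)(1+\sqrt{s_r})$. Apply Lemma~\ref{lem:lead} with $K=\lceil M^{2/3}\rceil$.
\end{proof}

The root $o$ may have $\Delta$ children and needs a separate estimate.

\begin{lemma}\label{lem:root}
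Let $h\le\eta$ with $\eta\in[0,1]$, and suppose every branch has $\Phi_r\le M$. Then $\Phi_o\le C+\e^\eta M\Delta/d$. If $\norm h_\infty\le\eta$, then also $\Delta p_o(1-p_o)\Phi_o\le C+\e^\eta M$.
\end{lemma}

\begin{proof}
The first bound follows from $\Phi_o\le1+\sum_up_u(1+y_uM)$ and \eqref{eq:xy}. For the second, use $\Phi_o\le1+M\sum_up_u$ and put $R=R_o\e^{-h_o}$. The AM--GM inequality gives
\[
p_o(1-p_o)\sum_up_u\le\e^\eta\cdot\frac R{(1+R)^2}\,\Delta\bigl(1-(R/\lambda)^{1/\Delta}\bigr).
\]
The right side is a log-concave function of $\log R$. It is stationary at $R=1/d$, where $(R/\lambda)^{1/\Delta}=1-1/d$, and its value there is $\e^\eta/\Delta$.
\end{proof}

\begin{lemma}[Cf.\ {\cite[Lemma 2.2]{JLY26}}]\label{lem:holder}
If $h,h'\le\eta\le1$ and $\norm{h-h'}_\infty\le\eta$, then the corresponding marginals satisfy $|\log(p_o/p_o')|\le C\eta^{1/3}$.
\end{lemma}

\begin{proof}
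Let $D\le C$ be the maximum of $|\log(R_v/R_v')|$ over nodes $v\ne o$. By \eqref{eq:rec} at $o$, it suffices to show $D^3\le C\eta$. We may assume that $D/\eta$ exceeds a large constant. Put $Z_u=d\log(1+R_u)$. A node attaining $D$ has a child $u$ whose two values of $Z_u$ differ by at least $D-\eta\ge D/2$.

Interpolate linearly, over $[0,1]$, the field of $u$ and the log-odds of its children. By \eqref{eq:xy}, the speed of $Z_u$ is at most
\[
(1+x_u)(\eta+Dy_u)\le D(1-cx_u^2)+C\eta\le2D .
\]
The quantities $x_u$ and $Z_u$ are bi-Lipschitz functions of each other. Hence $|x_u|\ge cD$ at one endpoint, and therefore on an interval of length $c$. Integrating the speed gives $D-\eta\le D-cD^3+C\eta$.
\end{proof}

\subsection{From influences to entropy}

We pass from influences to entropy without losing a constant factor by studying the extremal distributions. Let $p(g)$ be the marginals of $\pi$ after $g$ is added to its fields.

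\begin{lemma}\label{lem:fixed}
Let $\chi>1$. Consider the two functionals of $\nu$
\[
F_1(\nu)=\sum_v\phi(q_v,p_v)-\chi\KL\nu\pi,\qquad F_2(\nu)=\frac\Delta2\norm{q-p}_2^2-\chi\KL\nu\pi .
\]
Every maximizer is obtained from $\pi$ by adding fields $g$, where $\chi g=\log(p(g)/p)$ for $F_1$ and $\chi g=\Delta(p(g)-p)$ for $F_2$.

Suppose also that $h\le\eta$ with $\eta\in[0,1/2]$, that $\chi$ is at least a large constant $C_0$, and, in the case of $F_2$, that $\chi\ge2\Delta$. Then
\[
\norm g_\infty\le C\chi^{-1}(\eta^{1/3}+\chi^{-1/2}).
\]
\end{lemma}

\begin{proof}
If $q_v=0$, mixing in the point mass at $\{v\}$ with a small weight $z$ raises the functional by at least $(\chi-1)z\log(1/z)-O(z)$. So all marginals of a maximizer are positive. The first term of the functional is then smooth, and the same perturbation at any set of mass zero shows that the maximizer has full support. Lagrange multipliers now give the stated form.

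Write $p_v(g)=\lambda\e^{h_v+g_v}z_v(g)$, where $z_v(g)$ is the probability that $v^+$ is empty. We have $c\le z_v(g)\le1$ when $h+g\le1$. The equation for $F_1$ is
\begin{equation}\label{eq:z}
(\chi-1)g_v=\log\bigl(z_v(g)/z_v(0)\bigr).
\end{equation}
For $\chi\ge C_0$ it gives first $g\le1/2$ and then $\norm g_\infty\le1/2$. For $F_2$ this bound follows from $\chi\ge2\Delta$. In both cases Lemma~\ref{lem:holder} yields $\chi\norm g_\infty\le C(\eta+\norm g_\infty)^{1/3}$, which implies the claim.
\end{proof}

We use the lemma as follows. Suppose that $\Phi_o<\chi$ for every $o$ and all fields between $h$ and $h+g$. Then \eqref{eq:grad} and the equation for $g$ force $g=0$. Hence $F_1\le0$, that is, $\pi$ is $\chi$-entropically independent. In the same way, $\Delta p_o(1-p_o)\Phi_o<\chi$ gives $F_2\le0$.

\begin{lemma}\label{lem:worst}
Let $\pi$ have fields $h\le-\delta\le0$, and put $\rho=2\Delta/(\Delta-2)\le6$.
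\begin{enumerate}
\item[(a)] Under field localization, $\KK(0)\le\e\,\KK(t)+CNt^2$ for $0<t\le1/C_0$.
\item[(b)] If $\delta>0$, then $\pi$ is $\chi(\delta)$-entropically independent, where $\chi(\delta)=\rho/\delta+C\delta^{-2/3}$ for $\delta\le1$ and $\chi(\delta)=1+C\e^{-\delta}$ for $\delta>1$.
\item[(c)] If $0<\delta\le1$, then $\KL\nu\pi\le C\delta^{-\rho}\DD_\pi(\nu)$ for all $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:fixed} with $\eta=0$ and $\chi=1/t$. A maximizer of $F_1$ has $|\log(q_v/p_v)|\le C\sqrt t$, so $F_1\le C\lambda nt\le CNt$. This holds for every posterior. Hence $-\KK'\le\KK/t+CNt$ on $[0,t]$, and we integrate.

(b) For small $\delta$, a maximizer has $\norm g_\infty\le C\delta^{3/2}$. Lemma~\ref{lem:count} with $\kappa=0$ and Lemma~\ref{lem:root} give $\Phi_o\le\rho/\delta+O(\delta^{-2/3})$ between $h$ and $h+g$. So $g=0$ if the constant in $\chi(\delta)$ is large.

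For large $\delta$ we have $-\log z_v(0)\le16\e^{-\delta}$, so \eqref{eq:z} gives $g\le1$. All fugacities between $h$ and $h+g$ are then $O(\e^{-\delta}/\Delta)$. Hence $\norm{\nabla\log z_o}_1\le p_o+\Phi_o-1=O(\e^{-\delta})$, and \eqref{eq:z} forces $g=0$. For the remaining $\delta$, use the bound at a fixed small $\delta$ and enlarge $C$.

(c) By Fact~\ref{fact:field} and (b), $\KK(0)\le\e^t\KK(t)\exp\int_\delta^\infty(\chi(u)-1)\,du$. Let $t\to\infty$.
\end{proof}

\subsection{Upper bound for large degrees}

In this subsection $d\ge\ell$. By time $t$, field localization has lowered the fields by $t$ and deleted $S_t^+$. We show that the deletions typically give $\kappa\approx t$ in Lemma~\ref{lem:count}, so that $\alpha\delta+\kappa/2\approx t$.

Fix a directed edge $e=(v_{-1},v_0)$ of $G$ and define a random walk $v_0,v_1,\dots$ as follows. At step $k+1$, place the neighbors of $v_k$ other than $v_{k-1}$ in $d$ slots and choose a slot uniformly. The walk \emph{dies} if the slot is empty or if the extended sequence is not an induced path of $G-v_{-1}$.

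Let $A_k$ be the set of choices with which the walk survives step $k+1$, with $A_k=\emptyset$ if it is already dead. The sets $A_k$ are disjoint. So $A=\bigcup_{k<L}A_k$ satisfies
\begin{equation}\label{eq:A}
\bar a_e(z):=\Pr[z\in A]=d\sum_{k=1}^L\Pr[v_k=z].
\end{equation}
Let $\beta_e$ be the probability of dying within $2L$ steps, and put $b_e=\max\{\beta_e,1/n\}$. Call $e$ \emph{open} if $b_e\le4Lt_1$. The first lemma says that a walk which rarely dies is spread over many vertices.

\begin{lemma}\label{lem:spread}
If $e$ is open and $|U|\le dL^{3/2}/b_e$, then $\sum_{k=0}^L\Pr[v_k\in U]\le2\eps^3L$.
\end{lemma}

\begin{proof}
Write $b=b_e\le L^{-4}$. For $0\le i\le L$, let $(v_k')$ agree with $(v_k)$ up to time $i$ and then continue independently. Put $A^{(i)}=\bigcup_{i+k_0\le k<L}A_k$. Let $\omega_i$ be the conditional probability, given the first $i$ steps, that $v'_m\in A^{(i)}$ for some $m\in(i+k_0,L]$. We first show that
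\begin{equation}\label{eq:omega}
\sum_{i=0}^L\E\,\omega_i\le4Lb .
\end{equation}

The two walks survive and agree until time $i+k_0$ with probability at most $d^{-k_0}\le b$. Otherwise, on the event in question, they first differ at some time $j+1\le i+k_0$, and $v_k\sim v'_m$ for some $k,m\in(j,L]$. Choose such a pair with $k+m$ minimal, and consider
\[
v_0,\dots,v_k,\ v'_m,v'_{m-1},\dots,v'_{j+1}.
\]
These vertices are distinct, because a coincidence after time $j$ would give a smaller adjacent pair. Both walks are induced paths, so minimality also shows that the sequence without its last vertex is an induced path. The last vertex is adjacent to $v_j$ and to no earlier vertex. The sequence is therefore a way for a single walk to die exactly at step $k+m-j\le2L$, and as such it has probability $d^{-(k+m-j)}$.

The sequence determines $j$ and leaves at most $L$ choices for $k$. The two walks follow the corresponding two paths with probability $d^{-(j-i)}d^{-(k+m-j)}$. Summing over $i\le j$, over $k$ and over the ways to die gives at most $2L\beta_e$. This proves \eqref{eq:omega}.

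Let $f_i(z)$ be the conditional probability, given the first $i$ steps, of visiting $z$ at a time in $(i+k_0,L]$. As in \eqref{eq:A}, $z\in A^{(i)}$ has conditional probability $df_i(z)$. So $d\norm{f_i}_2^2$ is the conditional expected number of $m\in(i+k_0,L]$ with $v'_m\in A^{(i)}$, which is at most $L\omega_i$. By Cauchy--Schwarz,
\begin{equation}\label{eq:crude}
\sum_{z\in W}f_i(z)\le L\sqrt{\omega_i}\qquad\text{whenever }|W|\le dL .
\end{equation}

We now improve the factor $L$. Let $\zeta$ be the first time $i$ with $\omega_i>L^{-2}$. By \eqref{eq:omega}, $\Pr[\zeta\le L]\le4L^3b$. Define $\tilde f_i\le f_i$ by counting only visits before time $\zeta$. Then $d\sum_zf_i(z)\tilde f_i(z)$ is the conditional expected number of visits of the second walk to $A^{(i)}$ at times in $(i+k_0,L]$ that precede its own time $\zeta$.

Fix the first walk, and stop the second at its first such visit. By \eqref{eq:crude} at this stopping time, the expected number of visits from then on is at most $k_0+2$. Hence $d\norm{\tilde f_i}_2^2\le(k_0+2)\omega_i$.

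By \eqref{eq:omega}, some $i\le L^{0.9}$ has $\E\,\omega_i\le4L^{0.1}b$. Count separately the visits up to time $i+k_0$, those from time $\zeta$ on, and the rest:
\[
\sum_{k=0}^L\Pr[v_k\in U]\le(L^{0.9}+k_0+1)+4L^4b+\sqrt{4(k_0+2)L^{0.1}b|U|/d}\le2L^{0.9}\le2\eps^3L.\qedhere
\]
\end{proof}

Let $a_e(z)=\bar a_e(z)$ if $\bar a_e(z)\le b_e/\sqrt L$, and $a_e(z)=0$ otherwise. Since $\sum_z\bar a_e(z)\le dL$, at most $dL^{3/2}/b_e$ values are changed. For open $e$, Lemma~\ref{lem:spread} and \eqref{eq:A} therefore give
\begin{equation}\label{eq:heavy}
\sum_z\bigl(\bar a_e(z)-a_e(z)\bigr)\le2\eps^3dL .
\end{equation}
Fix a large absolute constant $C_2$. Call an independent set $X$ \emph{good} if
\[
|X\cap v^+|\le\ell^2\ \text{ for every vertex }v,\qquad \sum_{z\in X}a_e(z)\ge(1-C_2\eps)L\ \text{ for every open }e .
\]
In the next two lemmas, $\KK$ refers to field localization of the pair $\nu,\mu$.

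\begin{lemma}\label{lem:good}
If $\nu$ is sparse, then $\Pr_{X\sim\nu}[X\text{ is not good}]\le\KK(t_1)+n^{-10}$.
\end{lemma}

\begin{proof}
Let $S=S_{t_1}$. For weights $c_z\in[0,1]$, use $\e^{c_z}\le1+2c_z$ and expand the product over $z$. Sparsity gives
\[
\E\,\e^{\sum_{z\in X}c_z}\le2\e^{4\lambda\sum_zc_z},\qquad \E\,\e^{\sum_{z\in S}c_z}\le2\e^{4\lambda t_1\sum_zc_z}.
\]
By the first bound, the condition $|X\cap v^+|\le\ell^2$ fails with probability at most $C\e^{-\ell^2}$. For open $e$, apply the second bound to $c_z=\sum_{k<L}\Pr[v_k\in z^+]/(2\eps^3L)$. These weights are at most $1$ by Lemma~\ref{lem:spread}, and their sum is at most $(\Delta+1)\ell^3$. So, except with probability $Cn^2\e^{-\ell^2}$, the set $S$ satisfies
\begin{equation}\label{eq:few}
\sum_{k<L}\Pr[v_k\in S^+]\le2\eps L\qquad\text{for every open }e .
\end{equation}

Fix such an $S$ and an open $e$. Let $p$ be the marginals of $\mu_{t_1}$, extended by zero on $S^+$, and put $\lambda'=\lambda\e^{-t_1}$. For $v\notin S^+$, let $F$ be the random set of neighbors of $v$ in $G-S^+$ that have no occupied neighbor outside $v^+$. Let $\mathrm{tri}(v)$ be the number of triangles of $G$ containing $v$.

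Condition on the configuration outside $v^+$. Then $v$ is occupied with probability at least $\lambda'\e^{-\lambda'(|F|+1)}$. Each $u\in F$ is occupied with probability $\lambda'$ times the probability that $u^+$ is empty, which is at least $\lambda'(1-\lambda'(2+\deg_Fu))$. Since $d\lambda'\ge\e^{1-t_1}$ and $\e^z\ge1+z$, we obtain
\begin{equation}\label{eq:occupancy}
dp_v+\sum_{u\sim v}p_u\ge2-C\eps-C\,\mathrm{tri}(v)/d^2 .
\end{equation}

We sum this along the walk. All sums below run over the times $k<L$ at which the walk is alive. We have $\E\sum_k(\Delta-|A_k|)\le L+d\beta_e$. If $z\in A_k$, then after a step to $z$, every common neighbor of $z$ and $v_k$ is a fatal choice. Treating separately the neighbors of $v_k$ outside and inside $A_k$ gives
\[
\E\sum_k2\,\mathrm{tri}(v_k)\le d(L+d\beta_e)+d^2\beta_e .
\]
By \eqref{eq:A} and $p\le\lambda$, both $\E\sum_kdp_{v_k}$ and $\E\sum_k\sum_{u\sim v_k}p_u$ are at most $\sum_z\bar a_e(z)p_z+C$. Combining these bounds with \eqref{eq:heavy}, \eqref{eq:few} and \eqref{eq:occupancy}, and taking $C_2$ large, we get
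\[
\sum_za_e(z)p_z\ge\bigl(1-(C_2-1)\eps\bigr)L .
\]

Let $B$ be the event $\sum_{z\in\sigma}a_e(z)<(1-C_2\eps)L$, and suppose that $\mu_{t_1}(B)>0$. Apply Lemma~\ref{lem:worst}(b) to the distribution $\mu_{t_1}(\cdot\mid B)$. Since $\phi(q_z,p_z)\ge(p_z-q_z)_+^2/(2p_z)$, Cauchy--Schwarz gives
\[
(\eps L)^2\le2\Bigl(\sum_za_e(z)^2p_z\Bigr)\frac C{t_1}\log\frac1{\mu_{t_1}(B)} .
\]
The sum is at most $8b_e\sqrt L\le32L^{3/2}t_1$. Hence $\mu_{t_1}(B)\le\e^{-c\eps^2\sqrt L}\le\e^{-\ell^2}$. Let $B^*$ be the union of these events over all open $e$. The variational formula for relative entropy gives $\nu_{t_1}(B^*)\le\KL{\nu_{t_1}}{\mu_{t_1}}+2\mu_{t_1}(B^*)$. Averaging over $S$ finishes the proof.
\end{proof}

We need one concentration bound \cite{CVZ10}. Let $F\ge0$ be a monotone submodular set function whose single-element increments are at most $b$. If $S$ contains elements independently, then
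\begin{equation}\label{eq:submodular}
\Pr[F(S)\le(1-\eps)\E F(S)]\le\exp\bigl(-\eps^2\,\E F(S)/(2b)\bigr).
\end{equation}

\begin{lemma}\label{lem:conserve}
If $\nu$ is supported on good sets, then $\KK(t_0)\le C\sqrt N(\KK(t_1)+n^{-8})$.
\end{lemma}

\begin{proof}
Fix a good $X$ and $t\in[t_0,t_1]$. Consider an edge $e$ with $\beta_e\le4Lt$. It is open, and $b_e\le4Lt$. Let $X'=\{z\in X:a_e(z)>0\}$ and $F(S)=\Pr[A\cap X'\cap S\ne\emptyset]$. This is a monotone submodular function with increments at most $4t\sqrt L$. Since $|A\cap X|\le L\ell^2$,
\[
\E F(S_t)=\E\bigl[1-\e^{-t|A\cap X'|}\bigr]\ge(1-tL\ell^2)\,t\sum_{z\in X}a_e(z)\ge(1-C\eps)tL .
\]
By \eqref{eq:submodular}, with probability at least $1-n^{-10}$, every $e$ satisfies
\begin{equation}\label{eq:dichotomy}
\beta_e>4Lt\qquad\text{or}\qquad\Pr[A\cap S_t\ne\emptyset\mid S_t]\ge\kappa L,\qquad\text{where }\kappa=(1-C\eps)t .
\end{equation}

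Assume \eqref{eq:dichotomy}. We build each tree $T(G-S_t^+,o)$ in blocks of levels, starting at the children of $o$. Suppose a block starts at a node whose last edge is $e$, and let $T$ be the subtree rooted there. Its nodes are self-avoiding walks in $G-v_{-1}-S_t^+$.

In the second case of \eqref{eq:dichotomy}, use a block of $L$ levels. A walk with $A\cap S_t\neq\emptyset$ enters $S_t^+$, so $|T_L|\le d^L\e^{-\kappa L}$.

In the first case, use a block of $2L$ levels, and list all neighbors in the block according to one uniformly random order of $V$. A walk that dies at an empty slot or at $v_{-1}$ leaves the tree. A walk that dies by creating a chord $v_m\sim v_i$ leaves the tree whenever $v_m$ precedes $v_{i+1}$, which has probability $1/2$. So some order gives $|T_{2L}|\le d^{2L}(1-\beta_e/2)\le d^{2L}\e^{-2\kappa L}$. We use that order.

It follows that every branch has $|T_k|\le d^k\e^{-\kappa(k-4L)}$. Recall that $1/d\le\eps$. Lemmas~\ref{lem:count} and~\ref{lem:root} give $\Phi_o\le(1+C\eps)/t$ for all fields within $Ct^{3/2}$ of $-t$. By Lemma~\ref{lem:fixed}, $\mu_t$ is $(1+C\eps)/t$-entropically independent, after enlarging $C$.

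When \eqref{eq:dichotomy} fails, we still have $\sum_v\phi(q_v,p_v)\le Cn\ell$, because $p_v\ge c/n$. Therefore $-\KK'(t)\le(1+C\eps)\KK(t)/t+n^{-8}$. Integrate, and use $(t_1/t_0)^{1+C\eps}=O(\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $d\ge\ell$]
Lemma~\ref{lem:worst}(c) and Fact~\ref{fact:field} give $\KK(t)\le Ct^{-\rho}\DD_\mu(\nu)$ for $t\le1$, and now $\rho\le2+C\eps$. Taking $t=N^{-1/4}/C_0$ in Lemma~\ref{lem:worst}(a) proves \eqref{eq:ent1}.

Let $\nu$ be as in \eqref{eq:ent2}, and let $z$ be the probability that $X\sim\nu$ is not good. Let $\nu^*$ be $\nu$ conditioned on goodness, with corresponding function $\KK^*$. Splitting the sum that defines the relative entropy gives
\[
\KL\nu\mu\le(1-z)\KK^*(0)+2\ell\sqrt N\,z .
\]
Revealing whether $X$ is good increases the expected posterior relative entropy by at most the binary entropy of $z$. Hence $(1-z)\KK^*(t_1)\le\KK(t_1)+C\ell z+n^{-9}$. Apply Lemmas~\ref{lem:worst}(a) and~\ref{lem:conserve} to $\nu^*$, and Lemma~\ref{lem:good} to $\nu$. We get
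\[
\KL\nu\mu\le C\ell\sqrt N\bigl(\KK(t_1)+n^{-8}\bigr)+CNt_0^2\le C\ell\, t_1^{-6}\sqrt N\,\DD_\mu(\nu)+1/100 .\qedhere
\]
\end{proof}

\subsection{Upper bound for small degrees}

The preceding argument loses $O(1/d)$ in the exponent, so for $d<\ell$ we use Fact~\ref{fact:gauss} instead. To construct $\hat G$, repeatedly take two copies of the graph and join the copies of each vertex of degree less than $\Delta$. The result has at most $2^\Delta n\le2n^2$ vertices. Put $\delta_1=\ell^3\sqrt{t_1}$.

\begin{lemma}\label{lem:gauss}
Fix an independent set $X$ and $t\in(0,t_1]$. With probability at least $1-n^{-20}$, we have $\norm\xi_\infty\le\ell^2\sqrt t$ and the following holds. Let $\delta\in[t_0,\delta_1]$ and $\norm g_\infty\le\eps(t+\delta)$. Then, for every model with fields
\[
h=\xi+tJX-t\Delta/2-\delta+g,
\]
every branch satisfies $\Phi_r\le(1+C\eps)/(2t+\alpha\delta)$.
\end{lemma}

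\begin{proof}
Write $O^*(z)$ for a quantity of absolute value at most $L^Cz$, with $C$ independent of $C_1$. Put $\tau=t+\delta$ and $\gamma=t_1^{1/100}$. Then $\tau=O^*(\gamma^{50})$, and for large $C_1$ every $O^*(\gamma)$ below is at most $\eps^3$. Let $k_1\le k_0$ be the least integer with $d^{-k_1}\le\gamma^6$.

Label each node of a branch by its last directed edge $(u,v)$, and label its slots by the edges $(v,z)$ of $\hat G$ with $z\ne u$. On functions of directed edges, $Q$ is then the non-backtracking transition matrix of $\hat G$, which is doubly stochastic. A function $f$ of vertices is read at the head of an edge. With $f^\flat(u,v)=df(v)-f(u)$, we have
\begin{equation}\label{eq:flat}
Jf=f^\flat-Qf^\flat .
\end{equation}
Define
\[
a=\sum_{j<k_1}Q^j\xi,\qquad b=\sum_{j<k_1}(-Q)^j\xi,\qquad
\bar\xi=\frac1L\sum_{k=k_0}^{k_0+L-1}Q^k\xi,\qquad a'=\frac1L\sum_{k=k_0}^{k_0+L-1}\sum_{j<k}Q^j\xi .
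\]
Then $\xi=a'-Qa'+\bar\xi$ and $b+Qb=\xi-(-Q)^{k_1}\xi$.

\medskip\noindent\emph{Step 1: the noise.}
Call $e$ \emph{tree-like} if the non-backtracking walks from $e$ of length at most $2k_1$ have distinct endpoints. Let $\varrho_j(e)=\norm{Q^j(e,\cdot)}_2$. This is nonincreasing in $j$, and $\varrho_{k_1}(e)\le\gamma^3$ if $e$ is tree-like.

Since $\xi$ has covariance $tJ$, the variance of $Q^j\xi(e)$ is at most $2\Delta^2t\varrho_j(e)^2$. Next, $\bar\xi(e)=f^{\mathsf T}\xi$ for a vector $f$ with $\norm f_2\le\sqrt\Delta\,\varrho_{k_0}(e)$. By \eqref{eq:flat} and $\norm{f^\flat}_2\le\Delta^{3/2}\norm f_2$, its variance is
\[
tf^{\mathsf T}Jf=\frac tL\bigl(Q^{k_0}f^\flat-Q^{k_0+L}f^\flat\bigr)(e)\le\frac{2\Delta^2t}L\varrho_{k_0}(e)^2 .
\]

Let $e$ be tree-like. The pairs $(a,b)$ at its $d^{k_1}$ descendants of depth $k_1$ are independent, since they use disjoint sets of Brownian motions. Consider one such descendant, and orient edges away from $e$. Its own edge has coefficient $-1$ in both $a$ and $b$. For $1\le k<k_1$, each of the $d^k$ edges $k$ levels below it has coefficient $(d-1)d^{-k}$ in $a$ and $(-1)^{k-1}(d+1)d^{-k}$ in $b$. At level $k_1$ the coefficients have absolute value $d^{1-k_1}$. Summing the geometric series gives, up to errors $O^*(\gamma^6t)$,
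\[
\E[ab]=td,\qquad \E[b^2]=t\,\frac{d(d+3)}{d-1}.
\]

Now apply Gaussian tail bounds, Bernstein's inequality for subexponential variables, and a union bound. With probability at least $1-n^{-20}$, we have $\norm\xi_\infty\le\ell^2\sqrt t$, every $e$ satisfies
\begin{equation}\label{eq:noise1}
|\bar\xi(e)|\le C\ell^2\sqrt{t/L}\,\varrho_{k_0}(e),
\end{equation}
and every tree-like $e$ satisfies, for $k_1\le j\le2L$,
\begin{equation}\label{eq:noise2}
Q^j\xi(e)=O^*(\gamma^3\sqrt t),\qquad Q^{k_1}(ab)(e)=td+O^*(\gamma^3t),\qquad Q^{k_1}(b^2)(e)=t\,\frac{d(d+3)}{d-1}+O^*(\gamma^3t).
\end{equation}
The rest of the proof is deterministic. Note that $a,b,a'$ and $h$ are $O^*(\sqrt\tau)$, and $h-\xi=O^*(\tau)$.

\medskip\noindent\emph{Step 2: averaging over a branch.}
Fix a branch, and suppose for now that $\Phi_r\ge1/(2\tau)$. Put $\av f=\Phi_r^{-1}\sum_vw_vf(v)$. Since $w_u=w_v(1+x_u)/d$ for a child $u$ of $v$,
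\begin{equation}\label{eq:tele}
\av{f-Qf}=f(r)/\Phi_r+\av{Q(xf)} .
\end{equation}

Let $m_k(v)$ be one minus $d^{-k}$ times the number of descendants of $v$ at depth $k$, and set $m_k=1$ at empty slots. On nodes, $m_0=0$ and $m_{k+1}=Qm_k$. By \eqref{eq:tele} and Cauchy--Schwarz, $\av{m_{k+1}}-\av{m_k}\le\sqrt{\av s\av{m_{k+1}}}$. Hence
\begin{equation}\label{eq:mk}
\av{m_k}\le k^2\av s .
\end{equation}

Walks that repeat a vertex are absent from the tree. If two walks separate and meet again, we can follow the first to the meeting point and return along the second. This is a non-backtracking walk that repeats a vertex. So $m_{4k_1}\ge d^{-4k_1}$ at every node that is not tree-like. Applying the same construction to two independent walks of length $k_0$, and summing over the times at which they separate and next coincide, gives $\varrho_{k_0}^2\le d^{-k_0}+k_0^2m_{2k_0}$. With \eqref{eq:noise1}, \eqref{eq:mk} and $d^{-k_0}\le\tau$, this yields $\av{|\bar\xi|}\le\eps^3(\tau+\av s)$.

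Apply \eqref{eq:tele} to $a'$ and to $X^\flat$. By \eqref{eq:flat} and $\xi=a'-Qa'+\bar\xi$,
\[
\bigl|\av h-\av{Q(xa')}+t\Delta/2+\delta\bigr|\le\eps\tau+\av{|\bar\xi|}+O^*\bigl(\tau^{3/2}+\tau\sqrt{\av s}\bigr)\le2\eps\tau+2\eps^3\av s .
\]
By \eqref{eq:Gamma}, $\av s\le C\av{Q\Gamma(x)}$. So Lemma~\ref{lem:step}(b) gives
\begin{equation}\label{eq:balance}
\frac{1-\alpha\theta(x_r)}{\Phi_r}\ge(1-C\eps^3)\av{Q\Gamma(x)}-\alpha\av{Q(xa')}+\frac{\alpha t\Delta}2+\alpha\delta-\eps\tau .
\end{equation}
The left side is $O(\tau)$, and $\av{Q(xa')}=O^*(\sqrt{\tau\av s})$. Therefore $\av s=O^*(\tau)$.

It follows from \eqref{eq:tele} that $\av{f-Qf}=O^*(\sqrt\tau\norm f_\infty)$ for every $f$. By \eqref{eq:mk}, the nodes that are not tree-like have total normalized weight $d^{4k_1}O^*(\tau)=O^*(\gamma^6)$. Averaging \eqref{eq:noise2} now gives, for $k_1\le j\le2L$,
\begin{gather}
\av{(Q^j\xi)^2}=O^*(\gamma^6\tau),\qquad \av{Q((a'-a)^2)}=O^*(\gamma^6\tau),\label{eq:avg1}\\
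\av{Q(ab)}=td+O^*(\gamma\tau),\qquad \av{Q(b^2)}=t\,\frac{d(d+3)}{d-1}+O^*(\gamma\tau).\label{eq:avg2}
\end{gather}

\medskip\noindent\emph{Step 3: the remainder is uncorrelated with the nearby noise.}
Let $\vartheta=x-2\alpha b$. Then $\av{Q(\vartheta^2)}=O^*(\tau)$, and \eqref{eq:tele} gives $\av{\vartheta^2}=O^*(\tau)$. We claim that
\begin{equation}\label{eq:decor}
\av{Q(\vartheta a)}=O^*(\gamma\tau),\qquad \av{Q(\vartheta b)}=O^*(\gamma\tau).
\end{equation}
Expanding \eqref{eq:theta}, with $\theta'(0)=1/(2\alpha)$, gives $x+Qx=2\alpha h+O(s+h^2)$ at nodes. Subtract $2\alpha(b+Qb)$ and use \eqref{eq:avg1} to obtain
\begin{equation}\label{eq:anti}
\av{|\vartheta+Q\vartheta|}=O^*(\gamma^3\sqrt\tau).
\end{equation}

Next we show that $\vartheta$ varies little among the slots of a node. Put $W(v)=\frac1d\sum_u|\vartheta_u-Q\vartheta(v)|$. Let $\kappa=\sqrt\tau/\gamma$ and $\Upsilon(z)=\sqrt{\kappa^2+z^2}-\kappa$. This function is even, convex and $1$-Lipschitz, and $\Upsilon(z)\le|z|$. By \eqref{eq:tele}, $\av{\Upsilon(\vartheta)-Q\Upsilon(\vartheta)}=O^*(\tau)$. With \eqref{eq:anti},
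\[
\av{Q\Upsilon(\vartheta)-\Upsilon(Q\vartheta)}=O^*(\gamma^3\sqrt\tau).
\]
The averaged quantity is nonnegative. It is at least $cW^2/\kappa$ at nodes where all slots have $|\vartheta|\le\kappa$. At the other nodes, $W\le2dQ(\vartheta^2)/\kappa$. Hence $\av W=O^*(\gamma\sqrt\tau)$.

For any function $f=O^*(\sqrt\tau)$ of directed edges, this bound together with \eqref{eq:tele} and \eqref{eq:anti} gives
\[
\av{\vartheta f}=\av{Q(\vartheta f)}+O^*(\gamma\tau)=-\av{\vartheta\,Qf}+O^*(\gamma\tau).
\]
Iterate $k_1$ times, starting from $f=a$ or $f=b$. The remaining term $\av{\vartheta\,Q^{k_1}f}$ is $O^*(\gamma^3\tau)$ by \eqref{eq:avg1} and Cauchy--Schwarz. This proves \eqref{eq:decor}.

\medskip\noindent\emph{Step 4: the constant.}
Bound $\Gamma(x)$ from below by its tangent line at $2\alpha b$. By \eqref{eq:Gamma}, \eqref{eq:avg2} and \eqref{eq:decor},
\[
\av{Q\Gamma(x)}\ge2\alpha^2\Gamma''(0)\av{Q(b^2)}-O^*(\gamma\tau)=\frac{(d+1)(d+3)}{4d}\,t-O^*(\gamma\tau).
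\]
Similarly, \eqref{eq:avg1}--\eqref{eq:decor} give $\alpha\av{Q(xa')}=2\alpha^2td+O^*(\gamma\tau)$. The terms in $t$ on the right side of \eqref{eq:balance} therefore have total coefficient
\[
\frac{(d+1)(d+3)-2(d-1)^2+(d^2-1)}{4d}-O(\eps^3d)=2-O(\eps^2).
\]
By \eqref{eq:theta}, $1-\alpha\theta(x_r)\le1+\eps+C\sqrt{s_r}$. We conclude that
\[
\Phi_r\le\frac{1+C\eps}{2t+\alpha\delta}\,(1+C\sqrt{s_r}).
\]
This also holds when $\Phi_r<1/(2\tau)$. Lemma~\ref{lem:lead} with $K=\lceil\ell^2\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $d<\ell$]
Let $\nu$ be arbitrary. We localize in three stages.

First, run field localization until time $t_0$. By Lemma~\ref{lem:worst}(a), this costs a factor $\e$ and an additive term $Ct_1^2$. Condition on the outcome, which is a pair $\nu',\pi'$ where $\pi'$ has fields $-t_0$.

Second, apply Fact~\ref{fact:gauss} to this pair until time $t_1$, and let $\KK$ refer to this stage. Fix $t$, and assume the event of Lemma~\ref{lem:gauss}. Put $\chi=(1+C'\eps)/(2t+\alpha t_0)$ with $C'$ large. The fields of $\pi'_t$ are at most $\delta_1$ in absolute value. So by Lemma~\ref{lem:fixed}, a maximizer of $F_2$ has $\norm g_\infty\le\eps(t+t_0)$. Lemmas~\ref{lem:gauss} and~\ref{lem:root} then force $g=0$. Thus $\Delta\norm{q-p}_2^2\le2\chi\KL{\nu'_t}{\pi'_t}$. Off the event, the left side is at most $n^2$. Hence $-\KK'\le2\chi\KK+n^{-18}$, and
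\[
\KK(0)\le\Bigl(1+\frac{2t_1}{\alpha t_0}\Bigr)^{1+C'\eps}\bigl(\KK(t_1)+n^{-18}\bigr)\le C\sqrt N\bigl(\KK(t_1)+n^{-18}\bigr).
\]

Third, let $\nu'',\pi''$ be the posteriors at time $t_1$. On the event of Lemma~\ref{lem:gauss}, resume field localization, so that $\delta$ grows from $t_0$ to $\delta_1$. The same argument with $F_1$ shows that every posterior is $C/(t_1+\delta)$-entropically independent. At $\delta=\delta_1$ all fields are at most $-\delta_1/2$, and Lemma~\ref{lem:worst}(c) applies. Hence $\KL{\nu''}{\pi''}\le t_1^{-C}\DD_{\pi''}(\nu'')$.

Off the event, $\KL{\nu''}{\pi''}\le-\log\min\pi''\le Cn(\ell+\norm\xi_\infty)$. By Cauchy--Schwarz, this contributes at most $n^{-8}$ to $\KK(t_1)$. No stage increases the expectation of $\DD$. Altogether,
\[
\KL\nu\mu\le t_1^{-C}\sqrt N\,\DD_\mu(\nu)+1/100,
\]
which implies both \eqref{eq:ent1} and \eqref{eq:ent2}.
\end{proof}

\subsection{Lower bound}

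As in \cite{CCYZ25,JLY26}, we use a random bipartite graph and the imbalance between its two sides. We obtain uniformity in $\Delta$ by comparing the first moment with the Bethe lower bound. Put $U(a)=-a\log a+d(1-a)\log(1-a)$, and for $a,b\ge0$ with $a+b\le1$ let
\[
\Psi(a,b)=(a+b)\log\lambda+U(a)+U(b)-\Delta(1-a-b)\log(1-a-b).
\]

\begin{fact}[\cite{DFJ02,MWW09}]\label{fact:max}
At $\lambda=\lambda_c(\Delta)$, the maximum of $\Psi$ is $\Psi^*=\Psi(1/\Delta,1/\Delta)$.
\end{fact}

Ruozzi \cite{Ruo12} proved that the partition function of a binary model with log-supermodular factors is at least its Bethe approximation. The bipartite hardcore model has this form after the spins on one side are flipped. We use the following special case.

\begin{fact}[\cite{Ruo12}]\label{fact:bethe}
Consider a $\Delta$-regular bipartite multigraph with $m$ vertices on each side, and fugacities $\lambda\e^h$ and $\lambda\e^{-h}$ on the two sides. Its partition function is at least $\exp\bigl(m\Psi(a,b)+mh(a-b)\bigr)$ for all $a,b$.
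\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor n/2\rfloor$, and take the union of $\Delta$ independent uniform perfect matchings between two sets of size $m$. The expected total weight of the independent sets with $i$ vertices on the left and $j$ on the right is
\[
\binom mi\binom mj\lambda^{i+j}\prod_{k<i}\Bigl(1-\frac j{m-k}\Bigr)^\Delta\qquad(i+j\le m).
\]
For $i\ge1$, the product is at most $\exp\bigl(\Delta\int_0^{i-1}\log(1-\frac j{m-z})\,dz\bigr)$, and $\binom mi\le m\binom m{i-1}$. By the entropy bound for binomial coefficients, the whole expression is at most $m\lambda\e^{m\Psi((i-1)/m,\,j/m)}$. For $i=0$ it is at most $\e^{m\Psi(0,j/m)}$. By Fact~\ref{fact:max}, some outcome has partition function at most $Cm^3\e^{m\Psi^*}$. Let $G$ be its underlying simple graph, with an isolated vertex added if $n$ is odd.

Let $Y$ be the number of particles on the left minus the number on the right. We have $U''(1/\Delta)=0$, and $U''''\ge-16\Delta^3$ on $[1/(2\Delta),1)$. Hence
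\[
\Psi\Bigl(\frac{1+z}\Delta,\frac{1-z}\Delta\Bigr)\ge\Psi^*-\frac{2z^4}\Delta\qquad\text{for }|z|\le1/2 .
\]
Fact~\ref{fact:bethe} with $z=\pm N^{-1/4}/2$ gives, for $h>0$,
\begin{equation}\label{eq:mgf}
\log\E_\mu\e^{hY}+\log\E_\mu\e^{-hY}\ge chN^{3/4}-C\ell .
\end{equation}

We bound the left side by the method of \cite{AS94}. Let $M(h)=\E_\mu\e^{h(Y-\E Y)}$. For $|h|\le1$, the Dirichlet form of $\e^{h(Y-\E Y)/2}$ is at most $\lambda h^2M(h)$, because one step adds a particle with probability at most $\lambda$. The Poincar\'e inequality gives
\[
(1-\lambda\Trel h^2)M(h)\le M(h/2)^2 .
\]
Testing the Poincar\'e inequality on a single spin shows that $\Trel\ge n$. So $h=\frac12(\lambda\Trel)^{-1/2}$ is at most $1$, and iteration yields $\log M(\pm h)\le-\sum_{k\ge0}2^k\log(1-4^{-k-1})\le C$. By \eqref{eq:mgf}, $hN^{3/4}\le C\ell$. That is, $\Trel\ge c\Delta N^{3/2}/\ell^2=cn\sqrt N/\ell^2$.
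\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

Let $P_v$ resample the vertex $v$, and put $\mathcal E(\nu)=\sum_v\bigl(\KL\nu\mu-\KL{\nu P_v}\mu\bigr)$. By convexity,
\begin{equation}\label{eq:decay}
\KL{\nu P_{\mathrm{GD}}}\mu\le\KL\nu\mu-\mathcal E(\nu)/n .
\end{equation}

We first replace $\DD_\mu$ by $\mathcal E$. Obtain $\tilde\nu$ from $\nu$ by deleting each particle independently with probability $n^{-10}$. This preserves sparsity. If $\nu\le B\mu$, then $\tilde\nu\le B(1+\lambda n^{-10})^n\mu\le2B\mu$.

For $v\in\sigma$, the masses $a=\tilde\nu(\sigma)$ and $b=\tilde\nu(\sigma\setminus\{v\})$ satisfy $a\le n^{10}b$. Hence
\[
\phi(a,\lambda b)\le C\ell\bigl(\sqrt a-\sqrt{\lambda b}\bigr)^2=C\ell(1+\lambda)(a+b)(1-z^2),\qquad z=\frac{\sqrt{\lambda a}+\sqrt b}{\sqrt{(1+\lambda)(a+b)}} .
\]
We have $1-z^2\le-2\log z$. By Jensen's inequality, this is at most the relative entropy of $\mathrm{Bernoulli}(\frac a{a+b})$ with respect to $\mathrm{Bernoulli}(\frac\lambda{1+\lambda})$. Summing over $\sigma$ and $v$ and using the chain rule gives $\DD_\mu(\tilde\nu)\le C\ell\,\mathcal E(\tilde\nu)$.

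The laws $\nu$ and $\tilde\nu$ are within $n^{-9}$ in total variation, and so are their images under $P_v$. There are at most $2^n$ states and $-\log\min\mu\le Cn\ell$. By continuity of entropy, the corresponding relative entropies differ by at most $n^{-7}$. Applying the hypotheses to $\tilde\nu$, we obtain
\begin{align}
\KL\nu\mu&\le C\Lambda\ell\,\mathcal E(\nu)+C\sqrt N&&\text{for all }\nu,\label{eq:at1}\\
\KL\nu\mu&\le C\Lambda\ell\,\mathcal E(\nu)+1/75&&\text{for all sparse $\nu$ with }\nu\le2\e^{\ell\sqrt N}\mu .\label{eq:at2}
\end{align}

Start the chain $(X_k)$ at any state. A vertex can be occupied at time $k$ only if it was never updated or its last update tried to occupy it. A given set $W$ is never updated with probability at most $\e^{-k|W|/n}$. So for $k\ge n\ell$,
\begin{equation}\label{eq:sparse}
\Pr[U\subseteq X_k]\le(\lambda+\e^{-k/n})^{|U|}\le(2\lambda)^{|U|}.
\end{equation}

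Run the chain for $Cn\Lambda\ell^2$ steps. By \eqref{eq:decay} and \eqref{eq:at1}, its law $\nu$ then satisfies $\KL\nu\mu\le C\sqrt N$. Since $\E_\nu\log_+(\nu/\mu)\le\KL\nu\mu+1$, the event $\log(\nu/\mu)>\ell\sqrt N$ has probability at most $C\eps$. Let $\nu'$ be $\nu$ conditioned on the complementary event. Then $\nu'\le2\nu$ and $\nu'\le2\e^{\ell\sqrt N}\mu$.

Both inequalities persist when $\nu$ and $\nu'$ evolve under the chain. By \eqref{eq:sparse}, every $\nu'P_{\mathrm{GD}}^k$ is therefore covered by \eqref{eq:at2}. After another $Cn\Lambda\ell^2$ steps its relative entropy is at most $1/50$. By Pinsker's inequality, the original chain is then within $1/10+C\eps\le1/4$ of $\mu$ in total variation. \qed

\end{document}
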